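# Kernel Belief Propagation Without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the result underlying kernel belief propagation (Song et al., 2011): once a pairwise Markov random field has been learned with belief propagation, its rescaled message updates are conditional expectations under the true distribution. As in the original derivation, potentials and marginals are positive, the objectives are finite, and learning means a zero gradient of the Bethe likelihood, computed at a local or global minimum of the Bethe free energy. The variables may take values in arbitrary σ-finite measure spaces. The proof shows that one product of ratios is constant, and obtains the messages by freezing variables in that product. It does not use Danskin's theorem, Lagrange multipliers, or the correspondence between Bethe stationary points and fixed points. We also derive the error bound for constant time updates from a single identity. For features of norm at most one, Gram–Schmidt residual $\epsilon$ and regularizer $\lambda>0$, the bound improves from $2\epsilon(\lambda^{-1}+\lambda^{-3/2})$ to $\sqrt2\,\epsilon/\lambda$.

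## 1 Introduction

Belief propagation (BP) estimates the marginals of a graphical model by passing messages along its edges (Pearl, 1988). For continuous or structured variables, each message is an integral that rarely has a closed form, and the potentials under the integral may be unknown. Kernel BP (Song et al., 2011) addresses both problems through its Property 1: when the potentials are themselves learned with BP, the updates become conditional expectations, which can be estimated by regression.

The derivation of this property relies on two outside theorems. Danskin's theorem is used to differentiate the minimum of the Bethe free energy. The theorem of Yedidia et al. (2001, 2005) then supplies fixed point messages, which arise from the Lagrange multipliers of the marginalization constraints. That theorem was proved for discrete variables. On the domains for which kernel BP is intended, the multipliers are functions, and their existence needs an argument of its own.

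Our first contribution is a short, self-contained proof of Property 1 on general domains, under the positivity, finiteness and zero gradient conditions of the original derivation. We divide each learned potential by the potential that a tree with the true marginals would have. One variation of the beliefs shows that the product of these ratios is constant. We then freeze all variables but one, freeze all but two, and divide the two equations. This gives the property, together with a formula for the fixed point messages,
$$m^\star_{ts}(x_s)\propto\frac{\Psi_{st}(x_s,a_t)}{p(a_t\mid x_s)},$$
where $p$ is the true conditional density and $a$ is almost any reference configuration.

Several earlier works are close to this argument. Wainwright et al. (2003a,b) developed the reparametrization view of BP and the use of tree potentials in learning. Heinemann and Globerson (2011) showed, for discrete variables, that potentials which match the marginals are a reparametrization of the tree potentials. They deduce this from the existence of fixed point messages. We prove the reparametrization first, and the messages follow from it. Section 5 gives a fuller comparison.

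Our second contribution concerns the other guarantee of Song et al., a bound on the error of their low rank updates for features of norm at most one. Subtracting two normal equations gives a shorter proof, and a bound that is smaller for every $\lambda>0$.

## 2 Markov Random Fields And Bethe Learning

Let $(\mathcal V,\mathcal E)$ be a finite undirected graph, in which node $s$ has neighbors $\Gamma_s$ and degree $d_s$. Each variable $X_s$ takes values in a σ-finite measure space. All functions are measurable, identities hold almost everywhere, and $\propto$ denotes equality up to a positive constant. The index $\alpha$ runs over both nodes and edges.

A pairwise Markov random field has density proportional to $\prod_\alpha\Psi_\alpha(x_\alpha)$. Its BP messages, which are defined up to scale, and its node beliefs are computed by
$$m_{ts}(x_s)\propto\int\Psi_{st}(x_s,x_t)\Psi_t(x_t)\prod_{u\in\Gamma_t\setminus s}m_{ut}(x_t)\,dx_t,\qquad \mathbb B_s\propto\Psi_s\prod_{u\in\Gamma_s}m_{us}.\tag{1}$$
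A node observed at $x_t$ sends the message $\Psi_{st}(\cdot,x_t)\Psi_t(x_t)$.

Write $p=\{p_\alpha\}$ for the marginal densities of the true distribution $\mathbb P^\star$, and $p(x_t\mid x_s)=p_{st}/p_s$. We take every $\Psi_\alpha$ and $p_\alpha$ to be finite and strictly positive. This is the setting of Song et al.: they optimize over log-potentials, assume positive node marginals and messages, and express $p_{st}$ as a product of potentials and messages.

A family of *beliefs* $b=\{b_\alpha\}$ consists of probability densities such that $b_{st}$ has marginals $b_s$ and $b_t$. For a family of functions $f=\{f_\alpha\}$, put $\langle b,f\rangle=\sum_\alpha\int b_\alpha f_\alpha$. The *tree potentials* of $b$ and the *Bethe free energy* are
$$\Psi^b_s=b_s,\qquad\Psi^b_{st}=\frac{b_{st}}{b_sb_t},\qquad F_\Psi(b)=\big\langle b,\log(\Psi^b/\Psi)\big\rangle .$$
We consider beliefs for which these integrals converge absolutely, and assume the same of $\langle p,\log\Psi\rangle$.

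Learning with BP replaces the log-partition function by the negative of a minimum of $F_\Psi$. The expected log-likelihood then becomes the *Bethe likelihood*
$$\mathcal L(\Psi)=\langle p,\log\Psi\rangle+\inf_{b\in\mathcal N}F_\Psi(b).$$
The fixed set $\mathcal N$ may consist of all beliefs, or of a neighborhood of a chosen local minimum. We say that $\Psi$ is **learned using BP** if the following two conditions hold.

* **Minimum.** The infimum is attained at some $b^\star$, and for some $\delta>0$ the set $\mathcal N$ contains all beliefs with $|b_\alpha-b^\star_\alpha|\le\delta b^\star_\alpha$ for every $\alpha$.
* **Zero gradient.** For every bounded family $f$, the function $\tau\mapsto\mathcal L(\Psi e^{\tau f})$ has derivative zero at $\tau=0$.

These make precise the conditions from which Song et al. start (their Appendix, Section 5). Section 2 of our Supplementary shows that maximality of $\mathcal L$ cannot replace the second condition.

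## 3 Properties of the Learned Model

Let $\Psi$ be learned using BP. Our goal is to remove the potentials from (1). We first identify the minimizer $b^\star$, then the product of the potentials, and finally the messages.

### 3.1 Matching the Marginals

Using $b^\star$ as a candidate in the infimum gives, for bounded $f$ and all real $\tau$,
$$\mathcal L(\Psi e^{\tau f})-\mathcal L(\Psi)\le\tau\langle p-b^\star,f\rangle .$$
The left side is $o(\tau)$ and $\tau$ can have either sign, so $\langle p-b^\star,f\rangle=0$. Taking $f=\operatorname{sign}(p-b^\star)$ yields $b^\star=p$.

### 3.2 Matching the Products

Define
$$r_\alpha=\Psi_\alpha/\Psi^p_\alpha,\qquad R(x)=\prod_\alpha r_\alpha(x_\alpha).$$
We show that $R$ is constant. The idea is to perturb $p$ by the marginals of a single function of all the variables, so that the marginalization constraints hold automatically.

Let $w=\prod_sp_s\prod_{(s,t)\in\mathcal E}\min\{1,\Psi^p_{st}\}$. This function is positive, and its marginals satisfy $w_\alpha\le p_\alpha$, because $w\le p_\alpha\prod_{u\notin\alpha}p_u$. Since $F_\Psi(p)=-\langle p,\log r\rangle$ converges absolutely, $w\log R$ is integrable.

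Take any $h(x)$ with $|h|\le1$ and $\int hw=0$, and let $b_\alpha=p_\alpha+\tau(hw)_\alpha$, where $(hw)_\alpha$ is the marginal of $hw$. Then $|b_\alpha-p_\alpha|\le|\tau|p_\alpha$, so $b$ is a family of beliefs in $\mathcal N$ for small $|\tau|$. Writing $D$ for relative entropy, the definition of $F_\Psi$ gives
$$F_\Psi(b)=-\langle b,\log r\rangle+\sum_{(s,t)\in\mathcal E}D(b_{st}\|p_{st})-\sum_{s}(d_s-1)D(b_s\|p_s).\tag{2}$$
By $\log y\le y-1$, each entropy term satisfies $0\le D(b_\alpha\|p_\alpha)\le\int(b_\alpha-p_\alpha)^2/p_\alpha\le\tau^2$. Hence
$$0\le F_\Psi(b)-F_\Psi(p)=-\tau\int hw\log R+O(\tau^2),$$
and so $\int hw\log R=0$.

Let $c$ be the mean of $\log R$ under the weight $w$. Then $\int hw(\log R-c)$ vanishes for every bounded $h$ of mean zero and for constant $h$, hence for every bounded $h$. Taking $h=\operatorname{sign}(\log R-c)$ gives $R=e^c$.

### 3.3 Message Updates

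By Fubini's theorem, almost every configuration $a$ has the following feature: for each node or edge $\alpha$, the identity $R=e^c$ still holds for almost every $x_\alpha$ when the other variables are frozen at $a$. Fix such an $a$ and define
$$m^\star_{ts}(x_s)=r_{st}(x_s,a_t).$$
Leaving only $x_s$ free, and then only the pair $(x_s,x_t)$ on an edge, we obtain
$$r_s\prod_{u\in\Gamma_s}m^\star_{us}\propto1,\qquad r_{st}\Big(r_s\prod_{u\in\Gamma_s\setminus t}m^\star_{us}\Big)\Big(r_t\prod_{u\in\Gamma_t\setminus s}m^\star_{ut}\Big)\propto1.\tag{3}$$
Divide the second relation by the first. Since $r_{st}r_t=\Psi_{st}\Psi_t/p(x_t\mid x_s)$, the result is
$$\Psi_{st}(x_s,x_t)\Psi_t(x_t)\propto p(x_t\mid x_s)\,\frac{m^\star_{ts}(x_s)}{\prod_{u\in\Gamma_t\setminus s}m^\star_{ut}(x_t)}.\tag{4}$$
The first relation in (3) also says that $\Psi_s\propto p_s/\prod_{u\in\Gamma_s}m^\star_{us}$. Substituting these two expressions into (1), and (4) into the message of an observed node, proves the main result.

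**Property 1** (Song et al., 2011). *Let the potentials and true marginals be positive, and let the potentials be learned using BP in the sense of Section 2. In terms of the rescaled messages $\bar m_{ts}=m_{ts}/m^\star_{ts}$, every BP update is a conditional expectation,*
$$\bar m_{ts}(x_s)\propto\mathbb E_{\mathbb P^\star}\Big[\prod_{u\in\Gamma_t\setminus s}\bar m_{ut}(X_t)\,\Big|\,X_s=x_s\Big].\tag{5}$$
*The node beliefs are $\mathbb B_s\propto p_s\prod_{u\in\Gamma_s}\bar m_{us}$. For almost every $x_t$, a node observed at $x_t$ sends $\bar m_{ts}(x_s)\propto p(x_t\mid x_s)$.*

Without evidence, $\bar m\equiv1$ solves (5). Thus $m^\star$ is a fixed point of (1), and its node beliefs are the true marginals. Relation (4) is equation (2) of Song et al., where the normalizing constant is suppressed. Freezing $x_t$ in (4) determines $m^\star_{ts}$ up to scale, so our messages are the same as theirs.

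## 4 Kernel Message Updates

We recall how Song et al. turn (5) into an algorithm. Let $k$ be a kernel with $k(x,x)\le1$, feature map $\phi$ and reproducing kernel Hilbert space $\mathcal F$, and put $\xi=\phi^{\otimes(d_t-1)}$. For incoming messages in $\mathcal F$, the product in (5) equals $\langle\bigotimes_u\bar m_{ut},\xi(X_t)\rangle$. The update therefore requires only the conditional mean of $\xi(X_t)$.

Given $N$ training pairs $(x^i_t,x^i_s)$, let $A$ and $B$ be the operators with columns $\xi(x^i_t)/\sqrt N$ and $\phi(x^i_s)/\sqrt N$. The conditional mean at $x_s$ is estimated by $\widehat{\mathcal U}\phi(x_s)$ (Song et al., 2009), where
$$\widehat{\mathcal U}=A(B^\top B+\lambda I)^{-1}B^\top.\tag{6}$$

The constant time algorithm applies incomplete Gram–Schmidt orthogonalization to both sets of features. This replaces $A$ by $QA$ and $B$ by $PB$, where $Q$ and $P$ project orthogonally onto the spans of the selected columns. Let $\widetilde{\mathcal U}$ be the operator (6) after this replacement.

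**Property 2.** *Let $k(x,x)\le1$ and $\lambda>0$. Suppose the orthogonal projections $Q$ and $P$ satisfy $\|(I-Q)\xi(x_t^i)\|\le\epsilon$ and $\|(I-P)\phi(x_s^i)\|\le\epsilon$ for all $i$. Then*
$$\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|_{HS}\le\sqrt2\,\epsilon/\lambda .$$

This implies the bound $2\epsilon(\lambda^{-1}+\lambda^{-3/2})$ of Song et al. The proof is in Section 1 of the Supplementary.

## 5 Lagrangian And Reparametrization Proofs

The standard route from the Bethe free energy to BP attaches a multiplier to each constraint, solves the stationarity equations for the node and edge beliefs, and converts the multipliers to messages (Yedidia et al., 2005; Wainwright and Jordan, 2008). Our variations satisfy the constraints by construction, so there are no multipliers to introduce or solve for.

On a finite domain, Section 3.2 reduces to one line. Move $p$ toward the marginals of a point mass at $x$, and differentiate (2) to get $\log R(x)=\langle p,\log r\rangle$. General domains cost only the weight $w$ and Fubini's theorem. By comparison, constructing function-valued multipliers takes work even for a single edge with fixed marginals, which is the static Schrödinger problem (Nutz, 2022).

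Several ingredients have precedents.

* Section 3.1 is the usual envelope argument.
* Wainwright et al. (2003a) showed that BP fixed points reparametrize the model. Heinemann and Globerson (2011, Lemma 1) combine this with the theorem of Yedidia et al. to obtain the discrete case of the conclusion of Section 3.2.
* Werner (2010) expresses Bethe stationarity on finite domains through feasible directions and reparametrizations. Peltre (2019) gives a homological account of its correspondence with BP.
* Watanabe and Fukumizu (2011, Theorem 4) construct messages explicitly from natural parameters. They work with finite-dimensional exponential families closed under marginalization.
* Freezing variables at a reference configuration is familiar from proofs of the Hammersley–Clifford theorem (Besag, 1974).
* The final rescaling of the messages is due to Song et al.

Our part is to prove directly, on general domains, that $R$ is constant, and to read (4) off from that fact.

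For Property 2, the ridge regression view of (6) is due to Grünewälder et al. (2012), and subtracting normal equations is a standard device in least squares perturbation theory. Multerer et al. (2026, Theorem 4.1) bound the same kind of error under trace tolerances for pivoted Cholesky factorization. The proof of Song et al. perturbs a cross-covariance and an inverse covariance separately, and the second perturbation produces their $\lambda^{-3/2}$ term.

## 6 Conclusions and Further Work

For positive models satisfying the Bethe learning conditions, the learned potentials and the tree potentials have proportional products. This fact alone makes the BP updates conditional expectations. A remaining question is how to describe the updates at maximizers of the Bethe likelihood where the gradient does not exist.

---

# Supplementary

Section 1 proves the error bound for low rank updates. Section 2 shows that Property 1 can fail when the zero gradient condition is replaced by maximality.

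## 1 Error of the Low Rank Updates

The hypotheses of Property 2 give
$$\|A\|_{HS},\ \|B\|_{HS}\le1,\qquad\|(I-Q)A\|_{HS},\ \|(I-P)B\|_{HS}\le\epsilon .$$
Put $E=\lambda QA(B^\top PB+\lambda I)^{-1}$, so that $\|E\|_{HS}\le1$. The definitions give
$$\widehat{\mathcal U}(BB^\top+\lambda I)=AB^\top,\qquad\widetilde{\mathcal U}B=QA-E,\qquad\lambda\widetilde{\mathcal U}=EB^\top P .$$
Subtracting,
$$(\widehat{\mathcal U}-\widetilde{\mathcal U})(BB^\top+\lambda I)=(I-Q)AB^\top+EB^\top(I-P).\tag{7}$$
Each term on the right has Hilbert–Schmidt norm at most $\epsilon$, and their ranges are orthogonal because $E=QE$. The operator norm of $(BB^\top+\lambda I)^{-1}$ is at most $1/\lambda$, and Property 2 follows. ∎

The constant $\sqrt2$ is the best possible for general orthogonal projections. Take $N=1$, unit vectors $A$ and $B$, and projections onto lines at distance $\epsilon$ from them. As $\lambda\to\infty$,
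$$\lambda\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|_{HS}\to\|AB^\top-QAB^\top P\|_{HS}=\epsilon\sqrt{2-\epsilon^2},$$
and $\epsilon$ may be arbitrarily small.

The same subtraction covers approximations $\tilde A,\tilde B$ that are not projections. Suppose they lie within $\epsilon$ of $A,B$ in Hilbert–Schmidt norm, and $\|\tilde A\|_{HS}\le1$. With $E=\lambda\tilde A(\tilde B^\top\tilde B+\lambda I)^{-1}$, the right side of (7) becomes
$$(A-\tilde A)B^\top+E(B-\tilde B)^\top-\widetilde{\mathcal U}(B-\tilde B)B^\top .$$
Since $\|\widetilde{\mathcal U}\|\le\sup_{\sigma\ge0}\sigma/(\sigma^2+\lambda)=1/(2\sqrt\lambda)$, the error is at most $\epsilon(2\lambda^{-1}+\tfrac12\lambda^{-3/2})$.

## 2 A Note on the Zero Gradient Condition

Heinemann and Globerson (2011) showed that maximizers of the Bethe likelihood need not match the true marginals. The following instance of their phenomenon shows that (5) can fail as well.

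Take the complete graph on seven nodes, with $x_s\in\{\pm1\}$, and let $\mathcal N$ contain all beliefs. Let $\mathbb P^\star$ be the equal mixture of the uniform distribution on all configurations and the uniform distribution on the two constant ones. Then $p_s=1/2$ and $p_{st}=(1+x_sx_t/2)/4$.

Up to an additive constant, $\sum_\alpha\log\Psi_\alpha$ has the form
$$G(x)=\sum_s\theta_sx_s+\sum_{(s,t)\in\mathcal E}J_{st}x_sx_t ,$$
and $\mathcal L$ is a continuous function of $(\theta,J)$ alone. Using point masses as beliefs gives
$$\mathcal L\le\mathbb E_{\mathbb P^\star}G-\max_xG(x).\tag{8}$$
The right side is continuous and positively homogeneous. It is negative for $(\theta,J)\ne0$, because $\mathbb P^\star$ has full support. Hence $\mathcal L$ attains its maximum.

At $(\theta,J)=0$ we have $\mathcal L=-7\log2$. Indeed, when all potentials equal one, the free energy is the sum of the edge mutual informations minus the sum of the node entropies, and uniform beliefs minimize it.

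Suppose that (5) holds for some positive rescaling of the messages. Applying it to incoming messages concentrated at one state shows that $\Psi_{st}$ and $p_{st}$ have the same odds ratio. Thus $e^{4J_{st}}=9$ on all 21 edges. Bounding the maximum in (8) from below by the average of $G$ over the two constant configurations gives
$$\mathcal L\le-\tfrac{21}{4}\log3<-7\log2,$$
where the last inequality is $27>16$. So no maximizer of $\mathcal L$ satisfies (5).
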